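\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eop}{\hfill $\Box$\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimax estimation of an ordered distribution of infinitely many marks of a thinned Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately the distribution of marks of a Poisson process can be estimated from $k$ sequential thinnings in $n$ runs, and what is gained by an order restriction on the weights. For finitely many marks and an arbitrary restriction on the weights, we find the necessary and sufficient number $\kappa$ of thinnings and show that the minimax rate is $n^{-1/(2\kappa)}$. Monotonicity does not reduce $\kappa$. For infinitely many marks with weights $q_r=O(e^{-Lr})$ it does improve the rate: the minimax Wasserstein risk has exact order $\min(k,\log n)^{-\beta}$, with $\beta=\pi/(2\arctan(\pi/L))$ without the order restriction and $\beta=\pi/\arctan(2\pi/L)$ with it. The unrestricted maximum likelihood estimator attains both rates, for every $L$. The same exponents govern infinite Gaussian mixtures. The proof uses conformal mapping and Steiner symmetrisation.
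\end{abstract}

\section{Introduction}

A multilayer neutron detector records how many neutrons are absorbed in each of its $k$ layers. A neutron passes a layer with a probability $p$ that is a known monotone function of its wavelength. The counts therefore carry information about the spectrum of the beam, and the physicist needs to know how much. A beam with one wavelength was studied in \cite{AHKP}. Anevski and Pastukhov \cite{AP} treated $s$ wavelengths, with transmission probabilities $p_1>\dots>p_s$ and proportions $q_1,\dots,q_s$. For $k=2s-1$ they obtained the maximum likelihood estimator (mle) from the Sylvester-Ramanujan system
\begin{equation}\label{eq:SR}
\sum_r q_rp_r^{\,j}=\hat a_j,\qquad j=0,\dots,k,
\end{equation}
where the $\hat a_j$ are computed from the counts, and they proved its asymptotic normality. A beam often consists of a dominant component and weaker overtones, so they also studied the order restriction $q_1\ge q_2\ge\cdots$, under which the weights are monotone in the wavelength.

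The results in \cite{AP} concern a fixed spectrum with a known, finite number of lines. The closing discussion there raises three further situations: the order is unknown, the weights have known flat regions, or there are infinitely many wavelengths. Behind all three is the question of whether knowledge about the weights improves the resolving power of the detector. We answer it in terms of the minimax risk for the spectrum $G=\sum_rq_r\delta_{p_r}$ in the Wasserstein distance.

For finitely many wavelengths we allow an arbitrary restriction on the weights. A single combinatorial number $\kappa$ gives both the number of layers that is needed and the minimax rate $n^{-1/(2\kappa)}$. The order restriction leaves $\kappa=2s-1$ unchanged.

Our main result is that the order restriction does change the rate when there are infinitely many wavelengths. If $q_r=O(e^{-Lr})$, then the minimax risk has exact order
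\[
\min(k,\log n)^{-\beta},
\]
where $\beta$ is one of the numbers
\begin{equation}\label{eq:betas}
\beta_1=\frac{\pi}{2\arctan(\pi/L)},\qquad
\beta_2=\frac{\pi}{\arctan(2\pi/L)},\qquad
\beta_3=\frac{\pi}{\arctan(\pi/L)}.
\end{equation}
The first applies when the order of the wavelengths is unknown, the second under the order restriction, and the third when the weights are in addition known and geometric. One has $1<\beta_1<\beta_2<\beta_3=2\beta_1$. For $L=\log2$ the values are about $1.16$, $2.15$ and $2.32$, and $\beta_2/\beta_1\to2$ as $L\to0$. The mle over all probability distributions attains the first two rates, although it uses neither the order nor $L$.

The problem belongs to the theory of mixtures. For $s$ components with free weights the rate $n^{-1/(4s-2)}$ is due to Heinrich and Kahn \cite{HK}, and Wu and Yang \cite{WY} derived it for Gaussian mixtures from a comparison of moments. For equal weights the rate $n^{-1/(2s)}$ was found by Hundrieser, Manole, Litskevich and Munk \cite{HMLM}. That $s$ moments determine $s$ ordered points with known weights is classical, cf.\ \cite{Kostov}. At the other extreme, $m$ moments determine an arbitrary distribution on an interval only up to an error of order $1/m$, cf.\ \cite{KV}, and logarithmic rates for general infinite mixtures are given in \cite{Nguyen,WY}. Adaptation of the unrestricted mle to finitely supported mixing distributions was studied recently in \cite{HSW,ZV}. Geometrically decreasing weights lie between these extremes, and they are the weights produced by the Dirichlet process \cite{Kingman}. To our knowledge the minimax rate for them was not known for any smooth mixture kernel.

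The exponents have a geometric origin. The simplest pairs of distributions with equal moments come from the residues of $1/\Pi$, for a polynomial $\Pi$ with real zeros. The function $\log\Pi$ is a conformal map of the upper half-plane, a standard device in extremal problems for polynomials, cf.\ \cite{EY}. We show that geometric decay of the residues confines the image of a slightly smaller half-plane to an approximate sector of opening $\pi/\beta$. This holds directly when the weights are ordered, and after Steiner symmetrisation when they are not. The lower bounds use the classical products $\prod_l(1-z/l^\gamma)$, cf.\ \cite{Hardy}. Their role in the determinacy of discrete moment problems is known from the work of Borichev and Sodin \cite{BS}.

The paper has the following structure. Section \ref{sec:model} describes the data and shows that every mle fits the moments. Section \ref{sec:finite} treats finitely many wavelengths, in Theorems \ref{thm:layers} and \ref{thm:finite}. Section \ref{sec:infinite} treats infinitely many. There Theorem \ref{thm:moments} solves the moment problem, Theorem \ref{thm:main} gives the minimax risk, and Corollary \ref{cor:gauss} covers Gaussian mixtures. Section \ref{sec:discussion} discusses the results and some problems that remain.

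\section{Description of the data generating mechanism}\label{sec:model}

Fix $0<p_-<p_+<1$. We identify the mark of a neutron with its transmission probability, and we assume that the true distribution $G$ of the marks is supported in $[p_-,p_+]$. The intensity of the beam is known, and we normalise it so that one neutron is expected per run. Let $X_i$ be the total count in layer $i$ over $n$ runs. By the thinning property of the Poisson process, cf.\ \cite[Lemma 2.1]{AP}, the counts $X_1,\dots,X_k$ are independent Poisson variables with means $nb_i(G)$, where
\[
b_i(G)=\int(1-p)p^{i-1}\,dG(p).
\]
Thus $k$ layers measure the first $k$ moments $a_j(G)=\int p^j\,dG=1-\sum_{i\le j}b_i(G)$.

For distributions $G,H$ on $[0,1]$ we write
\[
\Delta_m(G,H)=\max_{0\le j\le m}|a_j(G)-a_j(H)|,\qquad
h_{G,H}(x)=G((x,\infty))-H((x,\infty)).
\]
The Wasserstein distance is $W(G,H)=\int|h_{G,H}|$. Integration by parts gives
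\begin{equation}\label{eq:parts}
\int x^{j-1}h_{G,H}(x)\,dx=\frac{a_j(G)-a_j(H)}{j},\qquad j\ge1.
\end{equation}
The minimax risk over a class $\G$ is $R_{n,k}(\G)=\inf_{\tilde G}\sup_{G\in\G}E_GW(\tilde G,G)$. For lower bounds we use Le Cam's inequality
\begin{equation}\label{eq:lecam}
R_{n,k}(\G)\ge\tfrac12W(G,H)\{1-\mathrm{TV}(P_G,P_H)\},\qquad G,H\in\G,
\end{equation}
where $P_G$ is the law of the counts and TV is the total variation distance.

Put $\hat b_i=X_i/n$. An \emph{mle over} $\G$ is any maximiser of
\[
l_n(H)=\sum_{i=1}^k\{-b_i(H)+\hat b_i\log b_i(H)\},\qquad H\in\G.
\]
All classes below are weakly compact, so a maximiser exists. When $\G$ consists of all distributions on $[0,1]$ we speak of an \emph{unrestricted mle}.

\begin{lemma}\label{lem:fit}
If $G\in\G$ is supported in $[p_-,p_+]$ and $\hat G$ is an mle over $\G$, then
\[
E_G\Delta_k(\hat G,G)^2\le16\min\Big\{\frac kn,\ \frac1{(1-\sqrt{p_+})\sqrt n}\Big\}.
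\]
\end{lemma}
\noindent\textbf{Proof.}
The mle minimises $K(H)=\sum_i\{\hat b_i\log(\hat b_i/b_i(H))-\hat b_i+b_i(H)\}$. Since $\log x\ge2(1-x^{-1/2})$, we have $K(H)\ge\|\hat b^{1/2}-b(H)^{1/2}\|_2^2$. Hence $\|b(\hat G)^{1/2}-b(G)^{1/2}\|_2\le2K(G)^{1/2}$, and the Cauchy-Schwarz inequality gives
\[
\Delta_k(\hat G,G)\le\|b(\hat G)-b(G)\|_1\le4K(G)^{1/2}.
\]
Write $b_i=b_i(G)$. The identity $E\,X_i\psi(X_i)=nb_iE\,\psi(X_i+1)$ and Jensen's inequality give $E\,K(G)\le\sum_ib_i\log(1+1/(nb_i))$. Now use $\log(1+x)\le\min(x,\sqrt x)$ and $b_i\le p_+^{i-1}$.
\eop

\section{The maximum likelihood estimator for finitely many wavelengths}\label{sec:finite}

Let $\Q$ be any nonempty closed set of probability vectors of length $s$, and let
\[
\G(\Q)=\Big\{\sum_{r=1}^sq_r\delta_{p_r}:\ q\in\Q,\ p_+\ge p_1\ge\dots\ge p_s\ge p_-\Big\}.
\]
We allow ties among the $p_r$, so that the class is compact. Unknown labels correspond to a set $\Q$ that is invariant under permutations.

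\subsection{The moment problem and the number of layers}

For $q,q'\in\Q$ write $Q_i=q_1+\dots+q_i$ and $Q'_j=q'_1+\dots+q'_j$, with $Q_0=Q'_0=0$. We define $\kappa=\kappa(\Q)$ as the largest integer for which there are $q,q'\in\Q$ and indices $0\le i_1\le\dots\le i_\kappa\le s$ and $0\le j_1\le\dots\le j_\kappa\le s$ such that the numbers
\begin{equation}\label{eq:chain}
d_l=Q_{i_l}-Q'_{j_l},\qquad l=1,\dots,\kappa,
\end{equation}
are nonzero and alternate in sign. The sums $i_l+j_l$ increase strictly and lie between $1$ and $2s-1$. Thus $1\le\kappa\le2s-1$.

\begin{theorem}\label{thm:layers}
For all $G,H\in\G(\Q)$,
\begin{equation}\label{eq:finite}
W(G,H)\le(2\kappa+2^\kappa)\,\Delta_\kappa(G,H)^{1/\kappa}.
\end{equation}
Furthermore, there are $G\ne H$ in $\G(\Q)$ with $\Delta_{\kappa-1}(G,H)=0$. Hence $k$ layers identify every spectrum within $\G(\Q)$ if and only if $k\ge\kappa$.
\end{theorem}
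\noindent\textbf{Proof.}
Let $h=h_{G,H}$. Then $h(x)=Q_i-Q'_j$, where $i$ and $j$ count the points of $G$ and $H$ that exceed $x$. So $h$ has at most $\kappa-1$ sign changes. Choose a monic polynomial $\omega$ of degree at most $\kappa-1$, with zeros in $[0,1]$, such that $\omega h$ has constant sign. By (\ref{eq:parts}), $\int|\omega h|\le2^\kappa\Delta_\kappa$. For $0<\varepsilon\le1$ we have $|\omega|\ge\varepsilon^{\kappa-1}$ outside a set of length $2\kappa\varepsilon$. Since $|h|\le1$, this gives $W\le2\kappa\varepsilon+2^\kappa\Delta_\kappa\varepsilon^{1-\kappa}$. Letting $\varepsilon\to\Delta_\kappa^{1/\kappa}$ proves (\ref{eq:finite}).

For the second statement we adapt the argument of Hobby and Rice \cite{HR}. Take $d_1,\dots,d_\kappa$ as in (\ref{eq:chain}). For $u\in\mathbb R^\kappa$ with $\sum|u_l|=p_+-p_-$, cut $[p_-,p_+]$ from right to left into intervals of lengths $|u_l|$. Let $h_u=\sgn(u_l)|d_l|$ on the $l$-th interval. The map $u\mapsto(\int x^jh_u)_{0\le j\le\kappa-2}$ is continuous and odd, so by the Borsuk-Ulam theorem it has a zero $u$.

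The function $h_u$ then has at least $\kappa-1$ sign changes, so the $u_l$ are nonzero and alternate. After replacing $u$ by $-u$ if necessary, $h_u=d_l$ on the $l$-th interval. Define $G,H$ on $[p_-,p_+]$ by $G((x,\infty))=Q_{i_l}$ and $H((x,\infty))=Q'_{j_l}$ on that interval. They belong to $\G(\Q)$, and $h_{G,H}=h_u$.
\eop

\begin{corollary}\label{cor:kappa}
Let $s\ge2$. If $\Q$ consists of one vector with positive entries, then $\kappa=s$. On the other hand, $\kappa=2s-1$ if $\Q$ is any of the following sets:
\begin{enumerate}
\item[(a)] all decreasing vectors;
\item[(b)] all decreasing vectors that are constant on each block of a given partition of $\{1,\dots,s\}$ into at least two intervals;
\item[(c)] all permutations of one positive vector whose smallest entry occurs only once.
\end{enumerate}
\end{corollary}
\noindent\textbf{Proof.}
If $q=q'$ is positive, then $d_l$ has the sign of $i_l-j_l$. So $\min(i_l,j_l)$ increases strictly within $\{0,\dots,s-1\}$, and $\kappa\le s$. The pairs $(1,0),(1,2),(3,2),\dots$ attain this bound.

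If $q_1>0$ and $0<Q'_i-Q_i<q_{i+1}$ for $1\le i<s$, the pairs $(1,0),(1,1),(2,1),\dots,(s,s-1)$ give $\kappa=2s-1$. For (b), and hence (a), take $q$ uniform, and obtain $q'$ by adding a small constant on the first block and subtracting another constant elsewhere. For (c), let $x_0$ be the smallest entry, and take $q=(x_0,x_1,\dots,x_{s-1})$ and $q'=(x_1,\dots,x_{s-1},x_0)$. Then $Q'_i-Q_i=x_i-x_0\in(0,q_{i+1})$.
\eop

\subsection{Asymptotic properties of the restricted mle}

\begin{theorem}\label{thm:finite}
For fixed $k\ge\kappa$, the risk $R_{n,k}(\G(\Q))$ has exact order $n^{-1/(2\kappa)}$ as $n\to\infty$. Every mle over $\G(\Q)$ attains this order.
\end{theorem}
\noindent\textbf{Proof.}
The upper bound follows from (\ref{eq:finite}), Lemma \ref{lem:fit} and Jensen's inequality.

For the lower bound, let $G_t,H_t$ be the images of the pair in Theorem \ref{thm:layers} under $p\mapsto p_-+t(p-p_-)$. They share $\kappa-1$ moments, and $W(G_t,H_t)=tW(G,H)$. Fix $\bar p\in(p_-,p_+)$ with $\bar p^{\,2}<p_-$. For small $t$ both distributions are supported in $[p_-,\bar p]$, and Taylor's formula gives $|b_i(G_t)-b_i(H_t)|\le Ct^\kappa i^\kappa\bar p^{\,i}$. Also $b_i(H_t)\ge(1-p_+)p_-^{i-1}$. The Kullback-Leibler divergence of $P_{G_t}$ from $P_{H_t}$ is therefore at most
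\[
n\sum_i\frac{(b_i(G_t)-b_i(H_t))^2}{b_i(H_t)}\le C'nt^{2\kappa}.
\]
Take $t=cn^{-1/(2\kappa)}$ with $c$ small, and apply Pinsker's inequality and (\ref{eq:lecam}).
\eop

\section{Order restricted estimation for infinitely many wavelengths}\label{sec:infinite}

Fix $L>0$ and $A\ge1$. We consider three classes $\G_1\supset\G_2\supset\G_3$ of spectra $G=\sum_{r\ge1}q_r\delta_{p_r}$ with $p_r\in[p_-,p_+]$, defined by
\begin{align*}
\G_1:&\quad q_1\ge q_2\ge\dots\ge0,\quad q_r\le Ae^{-L(r-1)};\\
\G_2:&\quad q_1\ge q_2\ge\dots\ge0,\quad q_r\le Ae^{-L(r-1)},\quad p_1\ge p_2\ge\cdots;\\
\G_3:&\quad q_r=(1-e^{-L})e^{-L(r-1)},\quad p_1\ge p_2\ge\cdots.
\end{align*}
In $\G_1$ the order of the weights is only a choice of labels. In $\G_2$ it is the order restriction of \cite{AP}. For $\lambda>0$ put
\[
\beta^{u}(\lambda)=\frac{\pi}{2\arctan(\pi/(2\lambda))},\qquad
\beta^{o}(\lambda)=\frac{\pi}{\arctan(\pi/\lambda)},
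\]
where the letters stand for unordered and ordered. The exponents in (\ref{eq:betas}) are $\beta_1=\beta^u(L/2)$, $\beta_2=\beta^o(L/2)$ and $\beta_3=\beta^o(L)$. Below, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Two auxiliary lemmas}

Let $\Pi$ be a real polynomial of degree $N\ge2$ with distinct real zeros $y_1,\dots,y_N$. We call the signed measure
\[
\nu=\sum_{l=1}^N\frac{\delta_{y_l}}{\Pi'(y_l)}
\]
the \emph{circuit} of $\Pi$. It is a multiple of a divided difference. Hence its signs alternate, and it annihilates all polynomials of degree at most $N-2$.

The first lemma is the key step. It says that if the masses of a circuit decay geometrically, then every heavy atom has a very close neighbour.

\begin{lemma}\label{lem:poly}
Let $\lambda>0$ and $B\ge0$. Suppose that $\Pi$ has the zeros $1\ge y_1>\dots>y_N\ge-1$, and that the numbers $c_l=1/|\Pi'(y_l)|$ satisfy
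\begin{equation}\label{eq:decay}
c_l\le\xi(l)^Be^{-\lambda\xi(l)},\qquad l=1,\dots,N,
\end{equation}
for some permutation $\xi$ of $\{1,\dots,N\}$. Then, for every $j$,
\begin{equation}\label{eq:gap}
\min_{l\ne j}|y_l-y_j|\le C\Big(\frac{1+\log^+(1/c_j)}{N}\Big)^{\beta}
\end{equation}
with $\beta=\beta^u(\lambda)$. If $\xi$ is the identity, then (\ref{eq:gap}) also holds with $\beta=\beta^o(\lambda)$. The constant $C$ depends only on $\lambda$ and $B$.
\end{lemma}

The proof uses the inner radius $r(D,w_0)$ of a plane domain $D$ at $w_0\in D$. We recall three facts, cf.\ \cite[Chapter 4]{Hayman}. Let $\HH$ be the upper half-plane.
\begin{enumerate}
\item[(R1)] If $f$ maps $\HH$ conformally onto $D$, then $r(D,f(z))=2\im z\,|f'(z)|$. In particular, a sector of opening $\phi$ has inner radius at most $2\phi t/\pi$ at a point at distance $t$ from its vertex.
\item[(R2)] If $D\subset D'$, then $r(D,w_0)\le r(D',w_0)$.
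\item[(R3)] (P\'olya and Szeg\H o.) Let $D^*$ be obtained by replacing each vertical section of $D$ by an open interval of the same linear measure, centred on the horizontal line through $w_0$. Then $r(D,w_0)\le r(D^*,w_0)$.
\end{enumerate}

\noindent\textbf{Proof.}
\emph{Step 1: the inverse branches of $\Pi$.} We may assume that $\Pi(z)=a\prod_l(z-y_l)$ with $a>0$. On $\HH$ put $w(z)=\log a+\sum_l\log(z-y_l)$, with arguments in $(0,\pi)$. Since $\im w'<0$ on the convex set $\HH$, the map $w$ is injective.

On the real line, away from the zeros, $\im w$ is a multiple of $\pi$. At the zeros and at infinity, $|\re w|\to\infty$. So the boundary of $w(\HH)$ does not meet the strips
\[
S_l=\{(l-1)\pi<\im w<l\pi\},\qquad l=1,\dots,N.
\]
Points just above $y_l$ are mapped into $S_l$, and hence $S_l\subset w(\HH)$.

The function $\psi_l(\zeta)=w^{-1}(\log\zeta+\ii(l-1)\pi)$ therefore maps $\HH$ into $\HH$. Near $0$ it is the local inverse of $(-1)^{l-1}\Pi$ at $y_l$, so $\psi_l(\zeta)=y_l+c_l\zeta+O(\zeta^2)$. Thus $\chi(\zeta)=-1/(\psi_l(-1/\zeta)-y_l)$ maps $\HH$ into $\HH$, and $\chi(\zeta)\sim\zeta/c_l$ at infinity. The Nevanlinna representation gives $|\chi(\zeta)|\ge\im\chi(\zeta)\ge\im\zeta/c_l$. Equivalently, $|\psi_l(\zeta)-y_l|\le c_l|\zeta|/\sin(\arg\zeta)$. It follows that
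\begin{equation}\label{eq:julia}
\im z\cdot|\sin\im w(z)|\le c_l|\Pi(z)|\qquad\text{if }w(z)\in S_l.
\end{equation}

We also need a bound near the edges of the strips. Let $0\le l\le N$, and put $\bar c=\max(c_l,c_{l+1})$, where $c_0=c_{N+1}=0$. On the closure of $O=\{z\in\HH:|\im w(z)-l\pi|<\pi/4\}$ we have $(-1)^l\re\Pi\ge|\Pi|/\sqrt2$. The harmonic function $\im z-2\bar c(-1)^l\re\Pi(z)$ is thus nonpositive at the real points of $\partial O$, and by (\ref{eq:julia}) also at the other points of $\partial O$. It tends to $-\infty$ at infinity in $O$, since $N\ge2$. By the maximum principle it is nonpositive in $O$. Together with (\ref{eq:julia}), this shows that for every $z\in\HH$
\begin{equation}\label{eq:edge}
\im z\le2c_l|\Pi(z)|\qquad\text{for some }l\ge\im w(z)/\pi-1.
\end{equation}

\emph{Step 2: the shape of the image.} For $\eta>0$ define the conformal map
\[
f(z)=w(z+\ii\eta)-\log\eta+C_0,\quad z\in\HH,\qquad C_0=2+\log^+\sum_{l\ge1}l^Be^{-\lambda l}.
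\]
Let $D=f(\HH)$ and write $f=u+\ii v$, so that $|\Pi(z+\ii\eta)|=\eta e^{u-C_0}$. No constant below depends on $\eta$. The partial fraction expansion of $1/\Pi$ gives $1/|\Pi(z+\ii\eta)|\le\sum_lc_l/\eta$. Hence $u\ge2$ on $D$.

By (\ref{eq:julia}), the points of $D\cap S_l$ satisfy $|\sin v|\le c_le^u$. By (\ref{eq:decay}), the vertical section of $D$ at abscissa $u$ therefore has measure at most
\begin{equation}\label{eq:section}
\pi\sum_{l\ge1}\min(1,l^Be^{u-\lambda l})\le\frac\pi\lambda u+C\log u.
\end{equation}
The last inequality follows by splitting the sum at $l=(u+B\log u)/\lambda$.

If $\xi$ is the identity, then (\ref{eq:edge}) gives $l^Be^{u-\lambda l}\ge1$ for some $l\ge v/\pi-1$. In that case all points of $D$ satisfy
\begin{equation}\label{eq:wedge}
0<v\le\frac\pi\lambda u+C\log u.
\end{equation}

\emph{Step 3: a differential inequality.} For $t\ge2$ we have $\log u\le\log t+u/t$. So the right hand sides of (\ref{eq:section}) and (\ref{eq:wedge}) are at most $(\pi/\lambda+C/t)(u+C\log t)$.

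Fix $z\in\HH$ and take $t=\re f(z)$. By (\ref{eq:section}), the symmetrisation $D^*$ about the line through $f(z)$ lies in a sector of opening at most $\pi/\beta^u(\lambda)+C/t$. The vertex of this sector is at distance $t+C\log t$ from $f(z)$. Now (R1)--(R3) give
\begin{equation}\label{eq:ode}
\im z\,|f'(z)|\le\frac t\beta+C\log t
\end{equation}
with $t=\re f(z)$ and $\beta=\beta^u(\lambda)$.

If $\xi$ is the identity, take instead $t=|f(z)|$. By (\ref{eq:wedge}), $D$ itself lies in a sector of opening at most $\pi/\beta^o(\lambda)+C/t$ with vertex $-C\log t$. So in this case (\ref{eq:ode}) also holds in a second version, with $t=|f(z)|$ and $\beta=\beta^o(\lambda)$.

\emph{Step 4: integration along a vertical line.} Let $d=\min_{l\ne j}|y_l-y_j|\le2$ and $\Lambda=1+\log^+(1/c_j)$, and choose $\eta=d/40$. For $y>0$,
\begin{equation}\label{eq:vertical}
U(y):=\re f(y_j+\ii y)=C_0+\log(1/c_j)+\log(1+y/\eta)+g(y+\eta),
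\end{equation}
where $g(y)=\frac12\sum_{l\ne j}\log\{1+y^2/(y_l-y_j)^2\}$.

For $y=10\eta=d/4$, all the ratios $y^2/(y_l-y_j)^2$ are at most $1/16$. This gives $10\eta g'(10\eta)\ge\frac{32}{17}g(10\eta)$. We apply the first version of (\ref{eq:ode}) at $z=y_j+9\ii\eta$. Since $\beta^u(\lambda)>1$, we obtain
\[
\tfrac32g(10\eta)\le9\eta\,g'(10\eta)\le9\eta\,U'(9\eta)\le U(9\eta)+C\log U(9\eta).
\]
By (\ref{eq:vertical}), $g(10\eta)\ge U(9\eta)-C\Lambda$. Therefore $U(9\eta)\le C\Lambda$. On the other hand, $C_0+\log(1/c_j)\ge2$ and $|y_l-y_j|\le2$, so $U(2)\ge g(2)\ge\frac12(N-1)\log2$.

Now take either version of (\ref{eq:ode}), and let $t(y)$ be the corresponding value of $t$ at $z=y_j+\ii y$. We have $U\le t\le CU$, where (\ref{eq:wedge}) is used for the second version. Thus $t(9\eta)\le C\Lambda$ and $t(2)\ge cN$. Since $|t'(y)|\le|f'(y_j+\ii y)|$, inequality (\ref{eq:ode}) gives $\frac{d}{dy}F(t(y))\le1/y$, where
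\[
F(t)=\int_2^t\frac{dx}{x/\beta+C\log x}=\beta\log t+O(1),\qquad t\ge2.
\]
Integrating over $9\eta\le y\le2$ yields $(N/\Lambda)^\beta\le C/d$, which is (\ref{eq:gap}).
\eop

To pass from circuits to general measures we use the following standard decomposition, cf.\ \cite{Rock}. Let $\sigma\ne0$ be a finitely supported signed measure that annihilates the polynomials of degree less than $m$. Then
\begin{equation}\label{eq:decomp}
\sigma=\sum_i\nu_i,\qquad|\sigma|=\sum_i|\nu_i|,
\end{equation}
for finitely many circuits $\nu_i$ with $m+1$ atoms each. Indeed, $\sigma$ has at least $m$ sign changes, so some $m+1$ of its atoms alternate in sign. These carry a circuit with the same signs as $\sigma$. Subtract the largest multiple of that circuit which reverses no sign. This removes an atom, and we repeat the procedure.

By a \emph{lobe} of a right continuous step function $h$ we mean a maximal interval on which $h>0$, or on which $h<0$.

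\begin{lemma}\label{lem:step}
Let $h$ be a step function that vanishes outside $[0,1)$. Suppose that its finitely many lobes are numbered $I_1,I_2,\dots$ so that $|h|\le Me^{-\lambda j}$ on $I_j$. Let $\beta=\beta^u(\lambda)$. If the numbering runs from right to left, one may take $\beta=\beta^o(\lambda)$ instead. If $m\ge1$ and
\[
\Big|\int x^ih(x)\,dx\Big|\le e^{-(3+\beta+2\lambda)m},\qquad 0\le i<m,
\]
then $\int|h|\le Cm^{-\beta}$, where $C$ depends only on $\lambda$ and $M$.
\end{lemma}
\noindent\textbf{Proof.}
Put $w_j=\int_{I_j}|h|$ and $\theta=\max_jw_je^{\lambda j}j^{-\beta}$, and let $j_0$ attain the maximum. Then $\int|h|\le C\theta$, so it suffices to prove $\theta\le Cm^{-\beta}$. We may assume that $\theta\ge m^{-\beta}$.

Let $d=\theta j_0^\beta/(4M)$, and let $J$ be the set of points of $I_{j_0}$ at distance at least $d$ from its endpoints. Then
\begin{equation}\label{eq:core}
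\int_J|h|\ge w_{j_0}-2dMe^{-\lambda j_0}=\tfrac12w_{j_0}\ge\tfrac12\theta e^{-\lambda j_0}.
\end{equation}

We first make the moments vanish exactly. Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for the nodes $-l/m$, $l=1,\dots,m$. Let $\sigma_0$ put the mass $-\int\ell_lh$ at $-l/m$. The absolute values of the coefficients of $\ell_l$ sum to at most $(2m)^{m-1}/((l-1)!(m-l)!)$, and these bounds sum over $l$ to at most $(4e)^m$. Hence
\[
|\sigma_0|([-1,0))\le e^{-(\beta+2\lambda)m}\le\theta e^{-\lambda(m+1)}.
\]

Next cut $[0,1)$ at the jumps of $h$ and at the endpoints of $J$. On each piece replace $h(x)\,dx$ by its $m$-point Gauss quadrature, and add $\sigma_0$. The resulting measure $\sigma$ is finitely supported and annihilates the polynomials of degree less than $m$. It has the sign of $h$ on each lobe, and $|\sigma|(I_j)=w_j$ and $|\sigma|(J)=\int_J|h|$.

Consider the functional
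\[
\Phi(\nu)=\sum_j\frac{|\nu|(I_j)}{j^{\beta+2}e^{-\lambda j}}+\frac{|\nu|([-1,0))}{e^{-\lambda(m+1)}}.
\]
We have $\Phi(\sigma)\le\theta\sum_jj^{-2}+\theta\le3\theta$. Both $\Phi(\nu)$ and $|\nu|(J)$ are additive in (\ref{eq:decomp}). By (\ref{eq:core}), one of the circuits therefore satisfies, after rescaling,
\[
\Phi(\nu)=1,\qquad|\nu|(J)\ge\tfrac16e^{-\lambda j_0}.
\]

The $N=m+1$ atoms of $\nu$ alternate in sign, so each lobe contains at most one of them. With $B=\beta+2$, an atom in $I_j$ has absolute mass at most $j^Be^{-\lambda j}$. An atom in $[-1,0)$ has absolute mass at most $e^{-\lambda N}$. Rank the atoms by the numbers of their lobes, and put those in $[-1,0)$ last, from right to left. The rank $\xi$ of an atom in $I_j$ is at most $j$, so
\[
j^Be^{-\lambda j}\le K\xi^Be^{-\lambda\xi},\qquad K=\sup_{x\ge0}(1+x)^Be^{-\lambda x}\ge1.
\]
Thus the circuit $\nu/K$ satisfies (\ref{eq:decay}). If the lobes are numbered from right to left, the permutation is the identity.

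We apply Lemma \ref{lem:poly} to the atom of $\nu/K$ in $J$. Its absolute mass is at least $e^{-\lambda j_0}/(6K)$, and its distance to the other atoms is at least $d$. Hence $\theta j_0^\beta/(4M)=d\le C(j_0/m)^\beta$, that is, $\theta\le Cm^{-\beta}$.
\eop

\subsection{The moment problem, for known and unknown order}

The next theorem gives the accuracy with which the equations (\ref{eq:SR}) of order at most $m$ determine an infinite spectrum.

\begin{theorem}\label{thm:moments}
There are constants $c,C,C_1>0$, depending only on $L,A,p_-,p_+$, such that the following holds for all $m\ge1$ and $\alpha\in\{1,2,3\}$.
\begin{enumerate}
\item[(i)] If $G,H\in\G_\alpha$ and $\Delta_m(G,H)<e^{-C_1m}$, then $W(G,H)\le Cm^{-\beta_\alpha}$. For $\alpha=1,2$ this remains true when $H$ is an arbitrary distribution on $[0,1]$.
\item[(ii)] There are $G,H\in\G_\alpha$ with $\Delta_m(G,H)=0$ and $W(G,H)\ge cm^{-\beta_\alpha}$.
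\end{enumerate}
\end{theorem}
\noindent\textbf{Proof of (i).}
Take $C_1=3+\beta_3+2L$. Since $W$ and $\Delta_m$ are weakly continuous, we may assume that $G$ and $H$ have finite supports. To approximate within the classes, move the distant tail of the weights to $p_1$ when $\alpha=1,2$, and to $p_-$ when $\alpha=3$. By (\ref{eq:parts}), it remains to number the lobes of $h=h_{G,H}$ as required in Lemma \ref{lem:step}.

Let $\alpha\in\{1,2\}$ and let $I=[a,b)$ be a lobe. If $h>0$ on $I$, then $h(b)\le0$, and so $h\le G((a,b])$ on $I$. If $h<0$ on $I$, then $h(a-)\ge0$, and so $-h\le G([a,b))$ on $I$. Let $r(I)$ be the least $r$ for which $p_r$ lies in $(a,b]$, respectively in $[a,b)$. Then
\[
|h|\le\sum_{r\ge r(I)}q_r\le Ce^{-Lr(I)}\quad\text{on }I.
\]
Lobes of the same sign give disjoint intervals, so each value of $r(I)$ occurs at most twice. Number the lobes so that $r(I_j)$ is nondecreasing. Then $r(I_j)\ge j/2$, and Lemma \ref{lem:step} applies with $\lambda=L/2$. When $p_1\ge p_2\ge\cdots$, the numbering from right to left makes $r(I_j)$ nondecreasing. This gives the exponents $\beta_1$ and $\beta_2$.

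Let $\alpha=3$. Then $h(x)=Q_{i}-Q_{i'}$, where $i$ and $i'$ count the points of $G$ and $H$ that exceed $x$, and $Q_i=1-e^{-Li}$. As $x$ moves to the left from one lobe to the next, $i-i'$ vanishes or changes sign, so $\min(i,i')$ increases strictly. Hence $|h|\le e^{-L(j-1)}$ on the $j$-th lobe from the right. Lemma \ref{lem:step} applies with $\lambda=L$ and gives $\beta_3$.

\medskip
\noindent\textbf{Proof of (ii).}
It suffices to consider large $m$. Let $\gamma>2$ and $\mu=\pi\cot(\pi/\gamma)$. We first verify the classical asymptotic formula
\begin{equation}\label{eq:hardy}
E_j:=\prod_{l\ge1,\ l\ne j}|1-(j/l)^\gamma|\sim Cj^{1-\gamma/2}e^{\mu j},\qquad j\to\infty.
\end{equation}
The same product with exponent $2$ equals $1/2$, by the sine product. Put
\[
\varphi(x)=\log\frac{1-x^{-\gamma}}{1-x^{-2}}-(\gamma-2)\log^+(1/x).
\]
This function extends absolutely continuously to $[0,\infty)$, with $\varphi(0)=0$ and $\varphi,\varphi'\in L^1$. The formula $\int_0^\infty\log|1-x^{-\gamma}|\,dx=\pi\cot(\pi/\gamma)$, valid for $\gamma>1$, gives $\int_0^\infty\varphi=\mu-\gamma+2$. With $\{\cdot\}$ denoting the fractional part,
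\begin{align*}
\log(2E_j)+\varphi(1)&=\sum_{l\ge1}\varphi(l/j)+(\gamma-2)\log(j^j/j!)\\
&=j\int_0^\infty\varphi+\int_0^\infty\{jx\}\varphi'(x)\,dx+(\gamma-2)\log(j^j/j!).
\end{align*}
The second integral tends to $\frac12\int_0^\infty\varphi'=0$ by the Riemann-Lebesgue lemma. Stirling's formula now gives (\ref{eq:hardy}).

Consider the polynomial
\[
P_m(z)=(1-4z)(1-2z)\prod_{l=1}^m(1-z/l^\gamma).
\]
For $1\le j\le m$ we have
\[
\frac1{|P_m'(j^\gamma)|}=\frac{j^\gamma}{(4j^\gamma-1)(2j^\gamma-1)E_j}\,\prod_{l>m}\big(1-(j/l)^\gamma\big).
\]
The first factor does not depend on $m$, and by (\ref{eq:hardy}) it is asymptotic to $Cj^{-1-\gamma/2}e^{-\mu j}$. The second lies in $(0,1)$ and decreases in $j$. The values $P_m'(1/4)$ and $P_m'(1/2)$ have finite nonzero limits as $m\to\infty$.

Let $z_1<\dots<z_N$, with $N=m+2$, be the zeros of $P_m$, and put $c_j=1/|P_m'(z_j)|$. We have shown that
\begin{equation}\label{eq:masses}
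c_1\ge c,\qquad c_j\le Ce^{-\mu j},\qquad c_j\text{ decreases for }j\ge j_1,
\end{equation}
with $c,C,j_1$ independent of $m$. We now construct, for each class, a pair with $m$ equal moments and Wasserstein distance at least $c$, on an interval of length at most $2m^{\beta_\alpha}$. A decreasing affine map of that interval onto $[p_-,p_+]$ then gives the required pair.

\emph{The class $\G_1$.} Take $\gamma=2\beta_1$, so that $\mu=L$. Let $\nu=\nu^+-\nu^-$ be the circuit of $P_m(z^2)$. It is supported in $[-m^{\beta_1},m^{\beta_1}]$. Its atoms at $\pm\sqrt{z_j}$ have opposite signs and absolute mass $c_j/(2\sqrt{z_j})\le Ce^{-Lj}$. Put
\[
G_\pm=\varepsilon\nu^\pm+(1-\varepsilon\nu^+(\mathbb R))\delta_0.
\]
For small $\varepsilon$, independent of $m$, these distributions satisfy the weight bounds of $\G_1$. Their difference is $\varepsilon\nu$, so they share $m$ moments. Integrating a fixed tent function at the isolated atom $\sqrt{z_1}=1/2$ shows that their distance is at least $c$.

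\emph{The class $\G_2$.} Take $\gamma=\beta_2$, so that $\mu=L/2$, and let $\nu$ be the circuit of $P_m$. Fix a distribution $G_0$ on $z_1,\dots,z_{j_1}$ with strictly decreasing positive weights, the $r$-th being less than $e^{-L(r-1)}$ for $r\ge2$. Put
\[
G_\pm=\varepsilon\nu^\pm+(1-\varepsilon\nu^+(\mathbb R))G_0.
\]
Counted from the left, the first $j_1$ weights of $G_\pm$ are within $C\varepsilon$ of those of $G_0$. The remaining weights are every second term of the sequence $\varepsilon c_j$, $j>j_1$. By (\ref{eq:masses}) they decrease, and for $r>j_1$ the $r$-th weight is at most $C\varepsilon e^{-\mu(2r-j_1-1)}\le C'\varepsilon e^{-Lr}$. For small $\varepsilon$ the restrictions of $\G_2$ thus hold after the decreasing affine map. The moments agree, and a tent function at $z_1$ bounds the distance from below.

\emph{The class $\G_3$.} Take $\gamma=\beta_3$, so that $\mu=L$. For $u\in\mathbb R^N$ with $\max_j|u_j|=1$, let $G_\pm$ put the weight $q_j$ at $z_j+\max(\pm u_j,0)/8$ for $j\le N$, and the remaining weights at $z_N+1$. Since $z_{j+1}-z_j\ge1/4$, the points are in order. The function $h_u=h_{G_+,G_-}$ equals $\sgn(u_j)q_j$ on $[z_j,z_j+|u_j|/8)$ and is zero elsewhere. By the Borsuk-Ulam theorem we can choose $u$ so that $h_u$ annihilates the polynomials of degree less than $N-1$. Then $G_+$ and $G_-$ share $m$ moments, and it remains to show that $|u_1|\ge c$.

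Discretise $h_u$ by Gauss quadrature and apply (\ref{eq:decomp}). Each circuit has $N$ alternating atoms, and hence exactly one atom $y_j$ in each interval $[z_j,z_j+1/8]$. We have
\[
\Big|\frac{y_j-y_l}{z_j-z_l}-1\Big|\le\frac1{8|z_j-z_l|}\le\frac12,\qquad\sum_{l\ne j}\frac1{|z_j-z_l|}\le C,
\]
where the last bound follows from $|j^\gamma-l^\gamma|\ge|j-l|^\gamma$. So $\prod_{l\ne j}|y_j-y_l|$ is within a constant factor of $\prod_{l\ne j}|z_j-z_l|$. In every circuit, the ratio of the $j$-th absolute mass to the first is therefore at most $Cc_j/c_1\le Ce^{-Lj}$. Summing over the circuits gives $q_j|u_j|\le Ce^{-Lj}q_1|u_1|$. Choosing $j$ with $|u_j|=1$ proves $|u_1|\ge c$.
\eop

\subsection{The minimax risk and adaptation of the mle}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in\{1,2,3\}$ and let $\beta_\alpha$ be given by (\ref{eq:betas}). There are $c,C>0$, depending only on $L,A,p_-,p_+$, such that for all $k\ge1$ and $n\ge3$
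\[
c\min(k,\log n)^{-\beta_\alpha}\le R_{n,k}(\G_\alpha)\le C\min(k,\log n)^{-\beta_\alpha}.
\]
The upper bound is attained by every mle over $\G_\alpha$. For $\alpha=1,2$ it is also attained by every unrestricted mle.
\end{theorem}
\noindent\textbf{Proof.}
Let $G\in\G_\alpha$, let $\hat G$ be one of the stated estimators, and put $m=\min(k,\lfloor(\log n)/(8C_1)\rfloor)$. If $m=0$, then $n$ is bounded and the upper bound follows from $W\le1$. Otherwise $e^{-C_1m}\ge n^{-1/8}$. Theorem \ref{thm:moments}(i), Lemma \ref{lem:fit} and Markov's inequality give
\[
E_GW(\hat G,G)\le Cm^{-\beta_\alpha}+P_G\big(\Delta_k(\hat G,G)\ge n^{-1/8}\big)\le Cm^{-\beta_\alpha}+Cn^{-1/4}.
\]
This proves the upper bound.

For the lower bound, take the pair $G,H$ in Theorem \ref{thm:moments}(ii) with
\[
m=\min\big(k,\lceil\log(4n)/\log(1/p_+)\rceil\big).
\]
Then $b_i(G)=b_i(H)$ for $i\le m$. If $m=k$, then $P_G=P_H$. Otherwise
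\[
\mathrm{TV}(P_G,P_H)\le n\sum_{i>m}|b_i(G)-b_i(H)|\le2np_+^m\le\tfrac12.
\]
In both cases (\ref{eq:lecam}) completes the proof.
\eop

Theorem \ref{thm:moments} concerns only moments, so the exponents are not particular to the detector.

\begin{corollary}\label{cor:gauss}
Let $Y_1,\dots,Y_n$ be independent with distribution $G*\mathcal N(0,1)$. The minimax risk for $G\in\G_\alpha$ in the distance $W$ has exact order $(\log\log n/\log n)^{\beta_\alpha}$ as $n\to\infty$.
\end{corollary}
\noindent\textbf{Proof.}
We use the Hermite polynomials $He_j$, as in \cite{WY}. The statistic $\hat a_j=n^{-1}\sum_iHe_j(Y_i)$ is unbiased for $a_j(G)$ and has variance at most $2^jj!/n$. Let $m=\lfloor\log n/(4\log\log n)\rfloor$, and let $\tilde G$ minimise $\max_{j\le m}|a_j(\cdot)-\hat a_j|$ over $\G_\alpha$. For large $n$ we have $E\Delta_m(\tilde G,G)^2\le4m2^mm!/n\le n^{-1/2}$, while $e^{-C_1m}\ge n^{-1/8}$. The upper bound follows as in the proof of Theorem \ref{thm:main}.

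If $\Delta_m(G,H)=0$, then the Hermite expansion and the Cauchy-Schwarz inequality bound the squared $L^1$ distance between the two mixture densities by $\sum_{j>m}1/j!\le1/m!$. For $m=\lceil3\log n/\log\log n\rceil$, the total variation distance between the laws of the two samples is thus at most $n/\sqrt{m!}\to0$. Theorem \ref{thm:moments}(ii) and Le Cam's inequality give the lower bound.
\eop

\section{Discussion and conclusions}\label{sec:discussion}

We have determined what knowledge about the weights contributes to the resolving power of a multilayer detector. For $s$ wavelengths the answer is given by $\kappa(\Q)$. By Corollary \ref{cor:kappa}, the $2s-1$ layers used in \cite{AP} remain necessary under the order restriction, and also when two or more flat regions are known. They remain necessary even for known generic weights, as long as the labels are unknown.

For infinitely many wavelengths with geometrically decreasing weights, the order restriction raises the exponent from $\beta_1$ to $\beta_2$. The least favourable spectra show why. Without the restriction, weak lines can hide a strong line from both sides. With it, they can only lie on one side. No isotonic step is needed to obtain the gain, since the unrestricted mle already attains it. Theorem \ref{thm:main} also shows that a number of layers of order $\log n$ is necessary and sufficient for the best rate available from $n$ runs.

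Several questions remain. We have found the exact order of the risk but not its constant. For known geometric weights in an unknown order, Theorem \ref{thm:main} gives the upper bound with exponent $\beta_1$, and we have not proved a matching lower bound. Finally, it would be of interest to find the rate under the order restriction for polynomially decreasing weights, where the sector in Lemma \ref{lem:poly} opens to a quadrant.

\end{document}
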